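\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
{\LARGE The Price of Obliviousness\\[1ex] in Heterogeneous Redundancy Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A dispatcher that knows neither the capacities nor the queue lengths of its servers can send identical copies of a job to all compatible servers and cancel them at the first completion. We ask how much of the missing information this replaces. Arrivals are Poisson, a job has at most $d$ compatible servers, and each server schedules locally without seeing job sizes or types. The benchmark is an omniscient scheduler whose capacities are multiplied by a factor $\beta<1$.

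Our first result holds for every $\beta<1$ and every size distribution with an exponential moment. If each server holds each copy for a suitable random time, scaled by its own capacity, and then serves in FCFS order, the mean response time is $O(\log d)$ times that of the benchmark. The constant depends on $\beta$ and on the size distribution. It does not depend on the number of servers, their capacities, the arrival rates or the compatibility structure. For exponential sizes, no oblivious policy achieves $o(\log d)$.

Our second result determines when a guarantee can be independent of the size distribution. For $\beta<1/d$, redundancy with processor sharing is within a factor $\beta/(1-d\beta)^2$ of the benchmark for all distributions with finite mean. For $\beta>1/d$, no oblivious policy has a ratio that is bounded over all systems and distributions.
\end{abstract}

\noindent\textit{Key words:} redundancy models; heterogeneous servers; response time; resource augmentation.

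\section{Introduction}

Redundancy lets a system find a good server for a job without knowing in advance which server is good. The job is sent to several servers, and the first completion cancels the other copies. When the copies have the same size, all service given to the losing copies is wasted. Redundancy thus spends capacity in order to do without information.

Anton, Ayesta, Jonckheere and Verloop~\cite{AAJV} studied this exchange for a dispatcher that sees only the set of servers compatible with each job. They found the stability region under Processor Sharing (PS) and showed that it exceeds that of uniform random routing when the capacities differ enough. Response times, and the response time gap to informed policies such as Join the Shortest Queue (JSQ), were examined by simulation. Their work raises a basic question: \emph{how close can an oblivious system come to the response time of a fully informed one?}

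We study this question for arbitrary compatibility structures and capacities, with Poisson arrivals and identical copies. In an oblivious policy the dispatcher treats the compatible servers symmetrically, the servers see neither the sizes nor the types of jobs, and cancellations are the only messages. The benchmark knows everything, including the future, and may migrate jobs for free. As is usual in online scheduling, its capacities are multiplied by a factor $\beta$. We write $T^*(\beta)$ for its mean response time and $d$ for the largest number of servers compatible with a job.

The main results are the following.
\begin{itemize}
\item We introduce \emph{staggered redundancy}: a server holds each copy for a random time, inversely proportional to its own capacity, and then places it in an FCFS queue. If the size distribution $F$ has an exponential moment, and the timers are tuned to $F$, $\eps$ and $d$, then in every system the mean response time is at most
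\[
O_F(\eps^{-3}\log(1+d))\cdot T^*(1-\eps).
\]
With only a finite second moment, the bound holds with an extra factor $d$ (Theorem~\ref{thm:SR}, Corollary~\ref{cor:SR}).
\item The factor $\log d$ is necessary. For exponential sizes, any fixed $\beta$ and all large $d$, there is a system in which every oblivious policy has mean response time $\Omega_\beta(\log d)\cdot T^*(\beta)$ (Theorem~\ref{thm:log}).
\item A guarantee independent of $F$ is possible for $\beta<1/d$, where the PS policy of~\cite{AAJV} provides one (Theorem~\ref{thm:PS}). It is impossible for every oblivious policy when $\beta>1/d$ (Theorem~\ref{thm:ins}).
\end{itemize}

For exponential sizes and any fixed margin of capacity, the price of obliviousness is therefore $\Theta(\log d)$, however large and heterogeneous the system is. The last result also gives a new reading of the factor $d$ that PS loses in homogeneous systems. Every oblivious policy must give up this factor if its response time guarantee is to hold uniformly over systems and size distributions.

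Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:model} sets up the model, and Section~\ref{sec:example} explains the choice of timers on an example. Sections~\ref{sec:SR} and~\ref{sec:ins} state the results. Section~\ref{sec:proofs} contains the main arguments and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the Appendix.

\section{Related work}\label{sec:related}

With independent exponential copies and FCFS, the stationary distribution has a product form and the stability region is maximal~\cite{Gardner,BC}. This leads to heavy-traffic limits under compatibility constraints~\cite{CBL}.

For identical copies, much of the theory concerns stability; see the survey~\cite{Survey}. In the homogeneous redundancy-$d$ model with exponential sizes, PS divides the stability threshold by $d$, FCFS also lowers it, and random order of service preserves it~\cite{AAJV19}. Raaijmakers et al.~\cite{RBB} treat PS with general sizes, and~\cite{AAJV} treats PS with arbitrary topologies and capacities. Raaijmakers and Borst~\cite{RB} ask which amount of replication maximizes stability. Anton et al.~\cite{ARV} compare response times under type-based priorities, mainly in nested systems. Delayed copies are used in practice as hedged requests~\cite{DB}, and delayed replication has been analyzed in a mean-field limit~\cite{HBH}. We know of no earlier comparison with the optimal response time that is uniform over topologies and capacities in this model.

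Comparison with a slower optimum goes back to Kalyanasundaram and Pruhs~\cite{KP}. Edmonds~\cite{Edmonds} showed that speed $2+\eps$ makes PS competitive on arbitrary inputs. On unrelated machines, speed $1+\eps$ gives a constant ratio if the scheduler knows the processing times~\cite{AGK}, or if it knows the speeds and may migrate jobs~\cite{IKMP}. Lindermayr et al.~\cite{LMR} consider unknown speeds without replication. They observe a lower bound linear in the number of machines for total completion time, and obtain positive results from speed predictions or a known speed order. Our dispatcher has none of this information, and work cannot be transferred between servers.

We borrow several ideas. Timers with exponentially increasing density were used to suppress multicast feedback by Nonnenmacher and Biersack~\cite{NB}, and the same property underlies the exponential shifts of Miller et al.~\cite{MPX}. Here the timers act through queues that are coupled by cancellations, which is the main difficulty. Using backlogs as prices follows the dual fitting method~\cite{AGK}, and Lemma~\ref{lem:area} is a form of Brumelle's formula~\cite{Brumelle}. For PS we use monotonicity~\cite{BP}, the classical service-time clock, and permanent jobs, which also appear in the insensitive bounds of~\cite{CBB}. Lemma~\ref{lem:graph} combines the random construction of high-girth hypergraphs, as in~\cite{NR}, with a choice of a random scale, as in~\cite{Drucker}.

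\section{Model description}\label{sec:model}

We use the model of~\cite{AAJV}. There is a set $S$ of $K$ servers, and server $s$ has capacity $\mu_s>0$. A type $c\subseteq S$ is a nonempty set of compatible servers, with $|c|\le d$. Jobs of type $c$ arrive as an independent Poisson process of rate $\lambda_c=\lambda p_c$, where $\sum_cp_c=1$. Sizes are i.i.d.\ copies of a random variable $X>0$ with distribution $F$ and mean one. All copies of a job have the same size, and all leave when one of them completes. We call $(S,\mu,(\lambda_c),F)$ a \emph{system}.

The system starts empty, and $N(t)$ is the number of jobs present at time $t$. In line with Little's law, the mean response time of a policy $\pi$ is defined as
\[
T^\pi:=\frac1\lambda\limsup_{t\to\infty}\frac1t\int_0^t\E N(u)\,du .
\]

\begin{definition}[Oblivious policy]\label{def:obl}
A policy is \emph{oblivious} if it has the following form.
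\begin{enumerate}
\item The dispatcher sends a copy of each job to every compatible server, and may attach a label to each copy. The labels of a job are drawn independently of everything else from an exchangeable law that depends on the job only through $|c|$.
\item Each server divides its capacity among its copies, possibly idling, according to a measurable function of time, a random seed and its \emph{local history}. This history consists of the arrival times and labels of its copies, their departure times so far, and whether each departed copy was completed there or cancelled. The seeds are independent of the jobs.
\end{enumerate}
The label law and the rules of the servers may depend on all parameters of the system, and different servers may use different rules.
\end{definition}

This class contains redundancy with PS, FCFS, random order of service and least attained service. Since a label can tell a server to ignore or postpone a copy, it also contains Bernoulli routing, replication to a random subset, and hedged requests.

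\begin{definition}[Benchmark]
For $\beta\in(0,1]$, a \emph{$\beta$-schedule} gives job $j$, while it is present, a fraction $y_{js}(t)$ of each compatible server $s$, with $\sum_jy_{js}(t)\le1$ and $\sum_sy_{js}(t)\le1$. The job is processed at rate $\sum_s\beta\mu_sy_{js}(t)$. The schedule may depend on the whole input, including the future. We let $T^*(\beta)$ be the infimum of the mean response time over all $\beta$-schedules.
\end{definition}

Any routing policy yields a $1$-schedule. So does any redundancy policy, once the service of the losing copies is discarded.

A \emph{static routing} sends a type-$c$ job to $s\in c$ with probability $q_{cs}$, and induces the loads $\rho_s=\sum_c\lambda_cq_{cs}/\mu_s$. Put
\[
B(\beta):=\min\Big\{\sum_s\rho_s\ :\ q\text{ is a static routing with }\rho_s\le\beta\text{ for all }s\Big\},
\]
with $\min\emptyset=\infty$. Thus $B(\beta)$ is finite exactly when $\lambda\le\beta\lambda^J$, where $\lambda^J$ is the maximal stability threshold in the notation of~\cite{AAJV}. In that case $B(\beta)\le K$.

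\begin{lemma}\label{lem:bench}
We have $\lambda T^*(\beta)\ge B(\beta)/\beta$. If a static routing has $\rho_s<\beta$ for all $s$, then $\lambda T^*(\beta)\le\sum_s\rho_s/(\beta-\rho_s)$.
\end{lemma}

We will repeatedly use the Mecke formula~\cite[Chapter 4]{LP}: if $\Pi$ is a Poisson process with diffuse $\sigma$-finite intensity $\nu$ and $f\ge0$ is measurable, then $\E\sum_{z\in\Pi}f(z,\Pi\setminus\{z\})=\int\E f(z,\Pi)\,\nu(dz)$. A sum over jobs can thus be evaluated by adding one job to the system.

\section{An illustrative example}\label{sec:example}

This section is informal and is not used in the proofs. Take $d$ servers and one type that is compatible with all of them. An unknown number $k$ of the servers have capacity one, and the others are extremely slow. An informed dispatcher sustains any arrival rate below $k$. Bernoulli routing overloads the slow servers. Under plain redundancy, with PS or FCFS, the $k$ good servers perform identical work, so the throughput is one.

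Random holding times can break this symmetry. Consider a job of size $x$ in an empty system. A good server wastes work if its timer expires less than $x$ after the first timer of a good server. With timers uniform on $[0,\theta]$, about $(k-1)x/\theta$ servers do so. To be efficient for $k=d$ we need $\theta$ of order $d$, and then the job waits for a time of order $d$ when $k=1$.

Suppose instead that a timer has expired by time $y$ with probability $(e^{y/\theta}-1)/d$. The first of $k$ timers expires around $\theta\log(1+d/k)$. At that moment timers expire at a total rate of order $1/\theta$, \emph{whatever the value of $k$}. A constant $\theta$ now makes the waste small for all $k$ at once, and no timer exceeds $\theta\log(1+d)$.

In a loaded system, a copy starts only when its timer has expired and its server has become free. The latter time depends on cancellations from other servers, which in turn depend on the first server. We show that the conclusion of the example survives this feedback.

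\section{Response time bounds}\label{sec:SR}

\begin{definition}[Staggered redundancy]
Under the policy $SR$ with parameter $\theta>0$, server $s$ holds the copy of job $j$ for a time
\[
D_{js}=\frac{\theta}{\mu_s}\log(1+d\,U_{js}),
\]
where the $U_{js}$ are independent and uniform on $[0,1]$. If the job is still present after that time, the copy joins the FCFS queue of $s$.
\end{definition}

This policy is oblivious and uses no labels. A server needs only $\theta$, $d$ and its own capacity. We write $\Lambda_d:=1+\log(1+d)$.

\begin{theorem}\label{thm:SR}
Let $\eps\in(0,1)$, and let $\theta$ satisfy
\begin{equation}\label{eq:theta}
\E\,w(X)\le1+\frac\eps3,\qquad\text{where}\quad w(x):=x\Big(1+\frac x\theta\Big)\min\big\{d,\ 2e^{3x/(\eps\theta)}-1\big\}.
\end{equation}
Then, in every system with size distribution $F$ and at most $d$ servers per type,
\[
T^{SR}\ \le\ \frac{3(1+\theta)\Lambda_d}{\eps}\cdot\frac{B(1-\eps)}{\lambda}\ \le\ \frac{3(1+\theta)\Lambda_d}{\eps}\,T^*(1-\eps).
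\]
\end{theorem}

\begin{corollary}\label{cor:SR}
Let $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that $\E e^{aX}<\infty$ for some $a>0$, and choose $\kappa\ge1$ with $\E[Xe^{7X/\kappa}]\le4/3$. For $\theta=\kappa/\eps^2$ we have $T^{SR}\le6\kappa\,\eps^{-3}\Lambda_d\,T^*(1-\eps)$.
\item[(b)] Suppose that $\E X^2<\infty$. For $\theta=21d\,\E X^2/\eps^2$ we have $T^{SR}\le126\,d\,\E[X^2]\,\eps^{-3}\Lambda_d\,T^*(1-\eps)$.
\item[(c)] In both cases, if $\lambda\le(1-\eps)\lambda^J$, then the busy cycles under $SR$ have finite mean.
\end{enumerate}
\end{corollary}

The distributions considered in~\cite{AAJV} have bounded mean residual life. Hence they have an exponential moment, and part (a) applies to them. The next result shows that the order $\log d$ in part (a) cannot be improved, even by a policy designed for the particular system.

\begin{theorem}\label{thm:log}
For each $\beta\in(0,1]$ there is $\gamma>0$ such that the following holds for all sufficiently large $d$. There is a system with exponential sizes, $d$ servers per type and $T^*(\beta)<\infty$, in which every oblivious policy $\pi$ satisfies $T^\pi\ge\gamma\log d\cdot T^*(\beta)$.
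\end{theorem}

\begin{remark}
JSQ has no guarantee like that of Theorem~\ref{thm:SR}, even for $d=2$. Take the types $\{0,i\}$, $i=1,\dots,n$, each with rate $1/(2n)$, and let $\mu_0=1$ and $\mu_i=1/(4n)$. Under JSQ with random tie-breaking, an idle server $i\ge1$ receives a job at rate at least $1/(4n)$. It is therefore busy at least half of the time, so $T^{JSQ}\ge n$. On the other hand, $T^*(3/4)\le4$ by Lemma~\ref{lem:bench}.
\end{remark}

For bounded sizes, the Poisson assumption can be dropped.

\begin{proposition}\label{prop:SRadv}
Consider any finite deterministic sequence of jobs with sizes in $[1,x_{\max}]$ and at most $d$ compatible servers each. Let $\eps\in(0,1)$ and $\theta=25x_{\max}/\eps^2$. The expected total response time under $SR$ is at most $82\,x_{\max}\,\eps^{-3}\Lambda_d$ times that of any $(1-\eps)$-schedule.
\end{proposition}

\section{When can the guarantee be insensitive}\label{sec:ins}

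The bounds above depend on $F$. We now ask for which $\beta$ this dependence can be removed. Let $T^{PS}$ refer to the policy of~\cite{AAJV}, in which all copies enter service at once and every server uses PS.

\begin{theorem}\label{thm:PS}
Let $\beta<1/d$. In every system with at most $d$ servers per type, and with no assumption on $F$ beyond its finite mean,
\[
T^{PS}\ \le\ \frac{B(\beta)}{\lambda(1-d\beta)^2}\ \le\ \frac{\beta}{(1-d\beta)^2}\,T^*(\beta).
\]
\end{theorem}

\begin{theorem}\label{thm:ins}
Let $d\ge2$, $\beta\in(1/d,1]$ and $C_0<\infty$. There is a system with $d$ servers per type and $T^*(\beta)<\infty$, in which every oblivious policy $\pi$ satisfies $T^\pi\ge C_0\,T^*(\beta)$. Its size distribution has no atoms and has an exponential tail.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:ins} is not explained by instability. In the systems we construct, sending each job to its fastest compatible server gives loads at most $\rho<1$. Within any subset of servers, the fastest server belongs only to types that are routed to it. All ratios $CAR_i$ of~\cite{AAJV} are therefore at least $\lambda/\rho$, so these systems satisfy the PS stability condition of that paper.
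\end{remark}

Theorem~\ref{thm:PS} also has a version for arbitrary inputs, at the cost of the factor two known from the single server~\cite{Edmonds}.

\begin{proposition}\label{prop:PSadv}
Let $\beta<1/(2d)$. For any finite sequence of jobs with at most $d$ compatible servers each, the total response time under PS redundancy is at most $1/(1-2d\beta)$ times that of any $\beta$-schedule.
\end{proposition}

\section{Proofs of Theorems~\ref{thm:SR}, \ref{thm:log} and~\ref{thm:ins}}\label{sec:proofs}

The lemmas of this section are proved in Appendix~B.

\subsection{Upper bound}

Fix finitely many jobs, where job $j$ has arrival time $r_j\ge0$, type $c_j$ and size $x_j>0$. Give each copy $(j,s)$ a \emph{position} $a_{js}\ge0$, the positions at any one server being distinct. We say that job $i$ \emph{precedes} $(j,s)$ if it has a copy at $s$ with $a_{is}<a_{js}$. For $\delta\in[0,1)$ and a vector $C=(C_j)$ with entries in $[0,\infty]$, define
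\begin{align}
\sigma_s(u)&:=\max\Big\{u,\ \max_{i:\,a_{is}<u}\big[C_i+\delta(u-a_{is})\big]\Big\},\qquad u\in\mathbb R,\label{eq:sigma}\\
\Gamma_j(C)&:=\min_{s\in c_j}\Big\{\sigma_s(a_{js})+\frac{x_j}{\mu_s}\Big\}.\label{eq:Gamma}
\end{align}
Note that
\begin{equation}\label{eq:slope}
\sigma_s(v)\ge\sigma_s(u)+\delta(v-u)\qquad\text{for }v\ge u .
\end{equation}
Under $SR$, a copy can start once its timer has expired and all jobs whose timers at that server expired earlier have left. The departure times therefore solve $C=\Gamma(C)$ with $\delta=0$ and $a_{js}=r_j+D_{js}$.

\begin{lemma}\label{lem:comp}
\begin{enumerate}
\item[(i)] The map $\Gamma$ has a unique finite fixed point $C$, and $C\le\hat C$ whenever $\hat C\ge\Gamma(\hat C)$.
\item[(ii)] Consider an instance, marked by the superscript $-$, and enlarge it by adding copies of one job $j$, which may be a new job. Let $\tau$ be the minimum of $\sigma^-_s(a_{js})$ over the added copies, and let it be attained at $s_0$. Then $C_j\le\tau+x_j/\mu_{s_0}$ in the enlarged instance.
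\end{enumerate}
\end{lemma}

Here and below, $\sigma_s$ is evaluated at the fixed point of the instance concerned. We define the upper bound (UB) system by
\[
\delta=\eps/3,\qquad a_{js}=r_j+\theta/\mu_s+D_{js}.
\]
One may picture a server that walks along its list of copies and needs time $\delta$ per unit of distance. The order of the copies at each server is the same as under $SR$, and $\Gamma$ has increased. By Lemma~\ref{lem:comp}(i), every job leaves under $SR$ no later than in the UB system. In the rest of this subsection, $C_j$ and $T_j:=C_j-r_j$ refer to the UB system. Put
\[
V_s(u):=\sigma_s(u)-u,\qquad \mathcal V:=\sum_s\mu_s\int_0^\infty V_s(u)\,du,\qquad b_s:=\theta\Lambda_d/\mu_s .
\]
The function $V_s$ is the backlog of server $s$, and $r_j+b_s$ is the largest possible value of $a_{js}$.

The proof rests on three estimates. The first bounds a response time by backlogs that do not depend on the job itself. Let the superscript $-j$ denote the UB system without job $j$, and set
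\[
Z_j:=\min_{s\in c_j}\big\{b_s+V_s^{-j}(r_j+b_s)\big\}.
\]

\begin{lemma}\label{lem:Z}
We have $T_j\le(1+x_j/\theta)Z_j$.
\end{lemma}

The second shows that few copies receive service. Say that $(j,s)$ \emph{starts} if $\sigma_s(a_{js})<C_j$, and let $n_j$ be the number of copies of $j$ that start.

\begin{lemma}\label{lem:few}
Conditionally on the timers of all other jobs, $\E\,n_j\le\min\{d,\ 2e^{x_j/(\delta\theta)}-1\}$.
\end{lemma}

The reason is that a copy that starts would have been the sole winner, had its timer been shorter by a little more than $x_j/(\delta\mu_s)$. The third estimate bounds backlogs by response times.

\begin{lemma}\label{lem:area}
We have $(1-\delta)\mathcal V\le\sum_jx_jn_jT_j$. Moreover, $\mathcal V\le(\sum_s\mu_s)\big(\sum_j(a_{\max}+x_j/\mu_{\min})\big)^2$, where $a_{\max}$ is the largest position and $\mu_{\min}$ the smallest capacity.
\end{lemma}

Since $Z_j$ does not depend on the timers of job $j$, the three lemmas give, for every deterministic input,
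\begin{equation}\label{eq:key}
(1-\delta)\,\E\mathcal V\le\sum_jw(x_j)\,\E Z_j .
\end{equation}

\pf{Theorem~\ref{thm:SR}}
Let $\beta=1-\eps$. We may assume that $B:=B(\beta)<\infty$, and we fix a routing $q$ that attains it. Take as input the jobs that arrive in $[0,t]$. Condition~\eqref{eq:theta} implies $\E X^2<\infty$, so $\E\mathcal V<\infty$ by Lemma~\ref{lem:area}. Apply the Mecke formula, and bound the minimum in $Z_j$ by the average with weights $q_{cs}$. For any $f\ge0$ this gives
\begin{equation}\label{eq:mecke}
\E\sum_jf(x_j)Z_j\le\E f(X)\sum_s\rho_s\mu_s\int_0^t\big(b_s+\E V_s(r+b_s)\big)\,dr\le\E f(X)\,\Xi,
\end{equation}
where $\Xi:=t\theta\Lambda_dB+\beta\,\E\mathcal V$. Take $f=w$ and use~\eqref{eq:key} and~\eqref{eq:theta}:
\[
\beta\,\E\mathcal V\le\frac{(1-\eps)(1+\eps/3)}{1-\eps/3}\,\Xi\le\Big(1-\frac\eps3\Big)\Xi .
\]
Hence $\Xi\le3t\theta\Lambda_dB/\eps$. Now take $f(x)=1+x/\theta$. By Lemma~\ref{lem:Z},
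\[
\int_0^t\E N(u)\,du\le\E\sum_jT_j\le\Big(1+\frac1\theta\Big)\Xi\le\frac{3(1+\theta)\Lambda_d}{\eps}\,Bt .
\]
This is the first inequality of the theorem. The second follows from Lemma~\ref{lem:bench}.
\epf

\subsection{Lower bounds}

Under a general oblivious policy, servers could communicate through the timing of cancellations. We neutralize this with topologies of large girth.

A \emph{cycle} of length $k\ge2$ in a family of sets consists of distinct elements $v_1,\dots,v_k$ and distinct members $e_1,\dots,e_k$ with $v_i,v_{i+1}\in e_i$, where $v_{k+1}=v_1$. An \emph{$(m,g)$-block system} is a system together with a family $\mathcal E$ of sets of servers, called blocks, such that:
\begin{itemize}
\item each block has at most $2d$ servers, each server lies in at most $dm$ blocks, and there is no cycle of length at most $g$;
\item each type has $d$ servers and lies in exactly one block;
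\item all capacities are at most one, and $F$ has a density with hazard rate at most one.
\end{itemize}
In this subsection we allow $\E X\ne1$, in which case loads carry the factor $\E X$. Dividing all sizes and capacities by $\E X$ restores the normalization and changes no response time. We write $\lambda_e$ and $N_e(t)$ for the arrival rate and the number of jobs of the types in block $e$.

\begin{lemma}\label{lem:graph}
Let $d\ge2$, $\eta\in(0,1)$ and $Q\in\mathbb N$. There is $L$ such that, for all sufficiently large $m$ and all $g\ge2$, there exist $K$ servers, each with a level in $\{0,\dots,L-1\}$, and a family $\mathcal E$ of $d$-tuples $(s_1,\dots,s_d)$ of distinct servers with the following properties.
\begin{enumerate}
\item[(a)] In each tuple, $s_1$ has a strictly smaller level than $s_2,\dots,s_d$.
\item[(b)] $|\mathcal E|\ge(1-\eta)mK$, and each server occurs at most $m$ times in each coordinate.
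\item[(c)] There is no cycle of length at most $g$.
\item[(d)] For every colouring $\chi$ of the servers with $Q$ colours, every $i$, and a uniformly chosen tuple, the laws of $(\chi(s_1),\chi(s_i))$ and $(\chi(s_i),\chi(s_1))$ are within total variation distance $\eta$.
\end{enumerate}
\end{lemma}

A \emph{probe} is a labelled copy of infinite size. Fix an oblivious policy and a time $r$. Let $A_{s,\ell}(y)$ be the amount of time that server $s$ devotes during $[r,r+y]$ to a probe with label $\ell$ placed there at time $r$, when nothing else is added to the input. This random function is nondecreasing and $1$-Lipschitz, and vanishes at zero.

\begin{lemma}\label{lem:probe}
Consider an $(m,g)$-block system, a type $c$ in a block $e$, labels $(\ell_s)_{s\in c}$ and a horizon $h>0$. Place probes with these labels at all servers of $c$ at time $r$. Let $G$ be the event that, for all $s\in c$ and $y\le h$, the probe at $s$ receives server time exactly $A_{s,\ell_s}(y)$ during $[r,r+y]$. Then
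\[
\Pp(G^c)\le\E N_e(r)+\lambda_eh+d\,\frac{(8d^3mh)^g}{g!}.
\]
\end{lemma}

A real job added at time $r$ is treated exactly like these probes until it departs. On $G$, its service is thus described by functions that were defined without reference to its type.

\pf{Theorem~\ref{thm:log}}
\emph{The system.} Choose $\zeta>0$, depending only on $\beta$, so small that
\begin{equation}\label{eq:zeta}
\tfrac\zeta4\big(e^{1/(2\zeta)}-1\big)>1+8e^2/\beta .
\end{equation}
Put $Y=\lfloor\zeta\log d\rfloor$, $h=Y+1$ and $H_n=\sum_{k\le n}1/k$. Apply Lemma~\ref{lem:graph} with $\eta=1/2$ and $Q=1$; the parameters $m$ and $g$ are fixed below. Call its $K$ servers \emph{fast} and give them capacity one. Extend each tuple $(s_1,\dots,s_d)$ to a block by adding $d$ new servers $s'_1,\dots,s'_d$ of capacity $1/h$.

Each block receives jobs at rate $\alpha=\beta/(2m)$, with exponential sizes of mean one. Thus $\lambda=\alpha|\mathcal E|\ge\beta K/4$. A job has type $\{s_i:i\in I\}\cup\{s_i':i\notin I\}$, where $I$ is a random nonempty subset of $\{1,\dots,d\}$ with
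\[
\Pp(I=I_0)=\frac1{H_d\,k\binom dk}=\frac1{H_d}\int_0^1u^{k-1}(1-u)^{d-k}\,du,\qquad k=|I_0| .
\]
For a set $I'$ of $n$ indices and $i\notin I'$, it follows that
\begin{equation}\label{eq:I}
\Pp(i\in I,\ I\cap I'=\emptyset)=\frac1{(n+1)H_d},\qquad\Pp(I\cap I'\ne\emptyset)=\frac{H_n}{H_d}.
\end{equation}
Routing each job uniformly among its fast servers gives loads at most $m\alpha=\beta/2$, whose sum is $\lambda$. Hence $T^*(\beta)\le2/\beta$ by Lemma~\ref{lem:bench}. It suffices to show that $T^\pi\ge Y/100$ for every oblivious $\pi$.

\emph{An added job.} Suppose that $T^\pi<Y/100$. Choose $t\ge2h$ with $\int_0^t\E N(u)\,du\le\lambda tY/100$. Add a job at a uniform time $r\in[0,t/2]$, in a uniform block, with independent $I$, size $X$ and labels $\ell_1,\dots,\ell_d$. The label $\ell_i$ goes to $s_i$ or $s_i'$, whichever belongs to the type. By the Mecke formula, during $[r,r+h]$,
\begin{equation}\label{eq:two}
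\E[\text{time the job is present}]\le\frac Y{50},\qquad
\E[\text{fast-server time it uses}]\le\frac{Kt}{\lambda t/2}\le\frac8\beta .
\end{equation}
Averaging Lemma~\ref{lem:probe} gives $\Pp(G^c)\le\alpha Y/50+\alpha h+d(8d^3mh)^g/g!$. Choose $m$ and then $g$ so that this is at most $1/d$. These choices do not depend on $\pi$.

Let $t_i$ be the minimum of $Y$ and the first $y$ with $A_{s_i,\ell_i}(y)\ge1$, and let $n_k=\#\{i:t_i<k\}$. The vector $(t_i)$ is independent of $I$, and $X$ is independent of $(t_i)$, $I$ and $G$. On $G\cap\{X\ge2\}$ the job stays for at least $1+\min_{i\in I}t_i$ time units. Indeed, the functions $A_{s_i,\ell_i}$ are $1$-Lipschitz, and a slow server does at most one unit of work in time $h$. On this event the fast-server time used is therefore at least
\[
R:=\#\{i\in I:\ t_i<Y,\ t_i\le1+\min_{l\in I}t_l\}.
\]

\emph{Waste or wait.} An index $i$ with $t_i\in[k,k+1)$, $k<Y$, is counted in $R$ if $I$ contains $i$ and avoids $\{l:t_l<k\}$. By~\eqref{eq:I}, the inequality of arithmetic and geometric means, and $n_0=0$,
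\[
\E[R\mid(t_i)]\ge\frac1{H_d}\sum_{k=0}^{Y-1}\Big(\frac{1+n_{k+1}}{1+n_k}-1\Big)\ge\frac Y{H_d}\big((1+n_Y)^{1/Y}-1\big).
\]
For large $d$, the right side is at least $\frac\zeta2(e^{1/(2\zeta)}-1)$ when $n_Y\ge\sqrt d$. Since $R\le d$, \eqref{eq:two} gives $\E R\le1+\E[R1_G]\le1+8e^2/\beta$. By~\eqref{eq:zeta}, we conclude that $\Pp(n_Y<\sqrt d)\ge1/2$.

When $n_Y<\sqrt d$ and $d$ is large, \eqref{eq:I} shows that $\min_{i\in I}t_i=Y$ with conditional probability $1-H_{n_Y}/H_d\ge1/3$. The mean time for which the job is present is then at least $e^{-2}(1/6-1/d)Y$. For large $d$ this exceeds $Y/50$, contradicting~\eqref{eq:two}.
\epf

For Theorem~\ref{thm:ins} we spread the load evenly over many scales of job sizes. We then show that each useless copy takes about as much server time as the useful one. For $Y,W>1$, let $\mathcal A$ be the set of nondecreasing $1$-Lipschitz functions on $[0,Y]$ that vanish at zero. It is compact in the supremum norm. For $A,A'\in\mathcal A$ define
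\[
t_A(p):=\int_0^Y1\{A(y)<p\}\,dy,\qquad
\Phi(A):=\int_1^Wt_A(p)\,\frac{dp}{p^2},\qquad
\Psi(A,A'):=\int_1^WA'(t_A(p))\,\frac{dp}{p^2}.
\]
Thus $t_A(p)$ is the time at which $A$ reaches $p$, capped at $Y$. Both $\Phi$ and $\Psi$ take values in $[0,Y]$.

\begin{lemma}\label{lem:race}
The function $\Psi$ is continuous on $\mathcal A^2$, and
\[
\Psi(A,A')+\Psi(A',A)\ge2\log W-2-\frac{2W}{Y}\,\Phi(A).
\]
\end{lemma}

\pf{Theorem~\ref{thm:ins}}
Fix $1/d<\rho'<\rho<\beta$ and $C>0$. We construct a system that has a static routing with loads at most $\rho$, and in which $\lambda T^\pi\ge CK$ for every oblivious $\pi$. Since $\lambda T^*(\beta)\le K\rho/(\beta-\rho)$ by Lemma~\ref{lem:bench}, and $C$ is arbitrary, this proves the theorem.

\emph{The system.} Choose $W$, $Y$ and $\eta\in(0,1/2)$, in this order, so that
\begin{equation}\label{eq:const}
d\rho'\Big(1-\frac4{\log W}\Big)>1,\qquad Y=W(1+dC\log W),\qquad\eta\le\frac1Y,\qquad(1-\eta)^3\rho\ge\rho',
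\end{equation}
with $W>1$. Partition $\mathcal A$ into finitely many Borel cells so that $\Psi$ varies by at most one on each product of two cells. Let $Q$ be the number of ordered pairs of cells, and take $L$ from Lemma~\ref{lem:graph}. For an integer $J$, put $\xi=(2Y)^LW^J$ and
\[
\Pp(X>x)=\begin{cases}1,&x\le1,\\ 1/x,&1\le x\le\xi,\\ \xi^{-1}e^{1-x/\xi},&x\ge\xi.\end{cases}
\]
The hazard rate is at most one, and $\E X=2+\log\xi$. Choose $J$ so large that $J\log W\ge(1-\eta)\E X$, and put $h=Y\xi$. Finally, choose $m$ large enough for Lemma~\ref{lem:graph}, and then $g$, so that
\begin{equation}\label{eq:mg}
\frac{4C+h}m+d\,\frac{(8d^3mh)^g}{g!}\le\eta .
\end{equation}

The tuples of Lemma~\ref{lem:graph} serve as both types and blocks. A server of level $l$ has capacity $(2Y)^{-l}$. The type $(s_1,\dots,s_d)$ has arrival rate $\alpha\mu_{s_1}$, where $\alpha=\rho/(m\E X)$. Routing every job to its server $s_1$ gives loads at most $\rho$.

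For $0\le k<J$, let $\tau_k=(2Y)^LW^k$. Consider the jobs of a given type whose processing time $X/\mu_{s_1}$ equals $\tau_kp$ with $p\in[1,W]$. Their sizes lie in $[1,\xi]$, so they arrive with intensity $\alpha\tau_k^{-1}p^{-2}\,dp$. These ranges do not overlap for different $k$, apart from endpoints.

\emph{An added job.} Suppose that $\lambda T^\pi<CK$. Choose $t\ge h/\eta$ with $\int_0^t\E N(u)\,du\le CKt$. Independently choose a uniform time $r\in[0,t-h]$, a uniform $k$, a uniform tuple $(s_1,\dots,s_d)$, and labels $\ell_1,\dots,\ell_d$ from the law used by $\pi$. Define elements of $\mathcal A$ by
\[
\bar A_{s,\ell}(y):=A_{s,\ell}(\tau_ky)/\tau_k,\qquad A_i:=\bar A_{s_i,\ell_i}.
\]
Lemma~\ref{lem:probe} and~\eqref{eq:mg} give $\Pp(G^c)\le\eta\le1/Y$.

Add at time $r$ a job with this type, these labels, and processing time $\tau_kp$ at $s_1$. Each of its other servers needs time at least $2Y\tau_k$ to complete it. On $G$, the job therefore stays for at least $\tau_kt_{A_1}(p)$ time units, during which it uses time $\tau_kA_i(t_{A_1}(p))$ at server $s_i$. We integrate against the intensity above, and note that $(t-h)|\mathcal E|J\alpha\ge\rho'Kt/\log W$. The total server time in $[0,t]$ is at most $Kt$, so the Mecke formula yields
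\begin{equation}\label{eq:budget}
\E[1_G\Phi(A_1)]\le\frac{C\log W}{\rho'},\qquad\sum_{i=1}^d\E[1_G\Psi(A_1,A_i)]\le\frac{\log W}{\rho'} .
\end{equation}
In particular $\E\Phi(A_1)\le1+dC\log W=Y/W$. Lemma~\ref{lem:race} now gives
\begin{equation}\label{eq:sum}
\E\Psi(A_1,A_i)+\E\Psi(A_i,A_1)\ge2\log W-4,\qquad i=1,\dots,d.
\end{equation}

\emph{Symmetry.} Let $\Psi^-$ be obtained by replacing $\Psi$ by its infimum on each product of cells. Condition on everything except the chosen tuple, and colour each server $s$ by the cells of $\bar A_{s,\ell_1}$ and $\bar A_{s,\ell_i}$. This colouring does not depend on the tuple. By Lemma~\ref{lem:graph}(d), and then by exchangeability of the labels,
\[
\E\Psi^-(A_1,A_i)\ge\E\Psi^-(\bar A_{s_i,\ell_1},\bar A_{s_1,\ell_i})-\eta Y=\E\Psi^-(A_i,A_1)-\eta Y .
\]
Hence $\E\Psi(A_1,A_i)\ge\E\Psi(A_i,A_1)-2$. With~\eqref{eq:sum} we obtain $\E\Psi(A_1,A_i)\ge\log W-3$, and so $\E[1_G\Psi(A_1,A_i)]\ge\log W-4$ for every $i$. By~\eqref{eq:budget}, $d\rho'(\log W-4)\le\log W$. This contradicts~\eqref{eq:const}.
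\epf

\section{Conclusion}\label{sec:conclusion}

Cancellations carry enough information to balance an arbitrary heterogeneous system. For sizes with an exponential moment and any fixed margin of capacity, local random timers bring the mean response time within a factor $O(\log d)$ of an omniscient scheduler. This order is optimal for exponential sizes. For guarantees that are uniform in the size distribution, the critical margin is a factor $d$, and PS suffices beyond it.

Several questions remain. We have not determined the best dependence on $\eps$, and our constants are too conservative to serve as tuning rules. The boundary case $\beta=1/d$ is open, as is the case of a fixed distribution with infinite variance when $\beta>1/d$. Finally, the lower bounds concern the policies of Definition~\ref{def:obl}. They do not cover dispatchers that learn the capacities, servers that see job types, or additional messages such as cancel-on-start.

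\appendix
\section*{APPENDIX}
\section{Proofs of Sections~\ref{sec:model}, \ref{sec:SR} and~\ref{sec:ins}}

\pf{Lemma~\ref{lem:bench}}
Take a $\beta$-schedule with finite mean response time $T$. There are times $t_n\to\infty$ along which $\E N(t_n)$ is bounded. For any $a>0$, the unfinished work at time $t$ is at most $aN(t)+\sum_{j:\,r_j\le t}x_j1\{x_j>a\}$. Since $a$ is arbitrary and $\E X<\infty$, its mean at $t_n$ is $o(t_n)$.

Along a subsequence, the mean fraction of $[0,t_n]$ that server $s$ devotes to type $c$ converges to a limit $y_{cs}$. Then $\sum_s\beta\mu_sy_{cs}=\lambda_c$ and $\sum_cy_{cs}\le1$. Also $\sum_{c,s}y_{cs}\le\lambda T$, because a job occupies at most one server in total. The routing $q_{cs}=\beta\mu_sy_{cs}/\lambda_c$ has loads $\rho_s=\beta\sum_cy_{cs}\le\beta$. Hence $B(\beta)\le\beta\lambda T$.

For the second claim, use the given routing with PS at each server. Server $s$ is then an M/G/1-PS queue with load $\rho_s/\beta$.
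\epf

\pf{Corollary~\ref{cor:SR}}
Write $z=3x/(\eps\theta)$.

(a) A suitable $\kappa$ exists by dominated convergence. We have $2e^z-1\le e^{2z}=e^{6\eps x/\kappa}$ and $1+x/\theta\le e^{\eps x/\kappa}$. By convexity,
\begin{equation}\label{eq:wexp}
w(x)\le xe^{7\eps x/\kappa}\le x+\eps x\big(e^{7x/\kappa}-1\big),
\end{equation}
which gives~\eqref{eq:theta}. Now use Theorem~\ref{thm:SR} and $1+\theta\le2\theta$.

(b) Considering $z\le1$ and $z>1$ separately shows that $\min\{d,2e^z-1\}\le1+2dz$. Hence $w(x)\le x(1+2dz+dx/\theta)\le x+7dx^2/(\eps\theta)$. This gives~\eqref{eq:theta}, and we conclude as in (a).

(c) Take $f(x)=x(1+x/\theta)$ in~\eqref{eq:mecke}. This shows that the mean total size of the jobs present has a bounded time average. So there is $a$ such that the total size is at most $a$ with time-average probability at least $1/2$. From such a state, the system is empty after time $\max_sb_s+da/\mu_{\min}$ if no job arrives meanwhile. The time-average probability of the empty state thus has a positive lower limit. The process regenerates whenever it empties, and idle periods have mean $1/\lambda$. By the renewal-reward theorem, the mean cycle length is finite.
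\epf

\pf{Proposition~\ref{prop:SRadv}}
Let $\beta=1-\eps$, and fix a $\beta$-schedule with response times $T_j^*$. By Lemma~\ref{lem:comp}(i), deleting job $j$ from the UB system delays no other job, so $\sigma_s^{-j}\le\sigma_s$. For $s\in c_j$ and $u\ge r_j$ it follows that
\[
Z_j\le\sigma_s(u+b_s)-r_j=(u-r_j)+b_s+V_s(u+b_s).
\]
Multiply by $\beta\mu_sy_{js}(u)$, integrate over $u$, and sum over $s$ and $j$:
\[
\sum_jx_jZ_j\le\sum_j(x_j+\theta\Lambda_d)T_j^*+\beta\mathcal V .
\]
By~\eqref{eq:wexp} with $\kappa=25x_{\max}$, we have $w(x_j)\le(1+\eps/3)x_j$. Then~\eqref{eq:key} gives $\beta\E\mathcal V\le(1-\eps/3)\sum_jx_j\E Z_j$. Therefore $\sum_jx_j\E Z_j\le78\,x_{\max}\eps^{-3}\Lambda_d\sum_jT_j^*$. Finally, $T_j\le\frac{26}{25}x_jZ_j$ by Lemma~\ref{lem:Z}.
\epf

\pf{Theorem~\ref{thm:PS}}
Assume that $B(\beta)<\infty$, and fix a routing $q$ that attains it and a time $t$. Let $\Sigma_k$ be the PS system with $k$ additional permanent copies at every server. Let $N^k$ count its ordinary jobs and $M_s^k$ their copies at $s$, so that $\sum_sM_s^k\le dN^k$. Put $n_k=t^{-1}\int_0^t\E N^k(v)\,dv$.

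Add to $\Sigma_k$ a job of type $c$ and size $x$ at time $r$. In the resulting system, every ordinary job leaves no later than in $\Sigma_{k+1}$. This follows by induction over events: as long as the ordinary jobs present form a subset of those in $\Sigma_{k+1}$, each of their copies is served at least as fast as in $\Sigma_{k+1}$, so the inclusion persists. Consequently, the added job is served at each $s\in c$ at rate at least $\mu_s/G_s$, where $G_s:=k+1+M_s^{k+1}$.

Let $U_s(v)=\int_0^vdv'/G_s(v')$, and define $\phi$ on $[0,U_s(t)]$ by $\phi(U_s(v))=G_s(v)$. The added job can be present at time $v$ only if $0\le U_s(v)-U_s(r)\le x/\mu_s$. The pairs $(r,v)\in[0,t]^2$ with this property have measure
\[
\iint\phi(u)\phi(u')\,1\Big\{0\le u'-u\le\frac x{\mu_s}\Big\}\,du\,du'\le\frac x{\mu_s}\int\phi(u)^2\,du=\frac x{\mu_s}\int_0^tG_s(v)\,dv,
\]
where we used $2\phi(u)\phi(u')\le\phi(u)^2+\phi(u')^2$. Average over $s$ with weights $q_{cs}$ and apply the Mecke formula:
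\[
n_k\le\sum_s\rho_s\,\frac1t\int_0^t\E G_s(v)\,dv\le(k+1)B(\beta)+d\beta\,n_{k+1}.
\]
Since $n_k\le\lambda t$ for all $k$ and $d\beta<1$, iteration gives
\[
n_0\le B(\beta)\sum_{k\ge0}(k+1)(d\beta)^k=\frac{B(\beta)}{(1-d\beta)^2}.
\]
Let $t\to\infty$ and apply Lemma~\ref{lem:bench}.
\epf

\pf{Proposition~\ref{prop:PSadv}}
Let $T_j$ and $T_j^*$ be the response times under PS and under the schedule. Let $M_s(t)$ be the number of copies at $s$ under PS, and let $U_s(t)$ be the integral of $1/M_s$ over the busy part of $[0,t]$. Define $\phi_s(U_s(t))=M_s(t)$ for almost every busy time $t$, and $\phi_s=0$ beyond $U_s(\infty)$. The one-sided maximal function $\phi_s^*(u)=\sup_{p>0}p^{-1}\int_u^{u+p}\phi_s$ satisfies $\|\phi_s^*\|_2\le2\|\phi_s\|_2$ by~\cite{HL}. For $\psi_s(t):=\phi_s^*(U_s(t))1\{M_s(t)>0\}$ we obtain
\[
\int\psi_s\,dt=\int\phi_s^*\phi_s\,du\le2\int\phi_s^2\,du=2\int M_s\,dt .
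\]
While job $j$ is present, each $s\in c_j$ is busy and $U_s$ advances by at most $x_j/\mu_s$. Hence $T_j\le t-r_j+\psi_s(t)x_j/\mu_s$ for all $t\ge r_j$. Average this over $(s,t)$ with weights $\beta\mu_sy_{js}(t)/x_j$, and sum over $j$:
\[
\sum_jT_j\le\sum_jT_j^*+\beta\sum_s\int\psi_s\,dt\le\sum_jT_j^*+2d\beta\sum_jT_j .
\]
Rearranging gives the claim.
\epf

\section{Proofs of Section~\ref{sec:proofs}}

\subsection*{Upper bound}

\pf{Lemma~\ref{lem:comp}}
(i) The map $\Gamma$ is monotone and continuous on vectors with entries in $[0,\infty]$. Its iterates from $(\infty,\dots,\infty)$ decrease to a fixed point $C$. Suppose that some server has a copy of a job with $C_j=\infty$, and take the first such copy at that server. All jobs preceding it have finite values, so $\Gamma_j(C)<\infty$, a contradiction. Thus $C$ is finite.

Now let $C$ be any finite fixed point and let $\hat C\ge\Gamma(\hat C)$. Suppose that $\hat C_j<C_j$ for some $j$, and choose such a $j$ with $\hat C_j$ smallest. Let $s$ attain the minimum in $\Gamma_j(\hat C)$. Since $x_j>0$, every $i$ that precedes $(j,s)$ has $\hat C_i<\hat C_j$, and hence $C_i\le\hat C_i$. Then $C_j=\Gamma_j(C)\le\Gamma_j(\hat C)\le\hat C_j$, a contradiction. Uniqueness follows.

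(ii) Put $\hat C_i=C_i^-$ if $i$ belongs to the smaller instance and $C_i^-\le\tau$. Put $\hat C_i=\infty$ otherwise. Consider $i$ with $\hat C_i<\infty$, and let $s$ attain the minimum in $\Gamma_i^-(C^-)$. Then $\sigma_s^-(a_{is})<\tau$. Since $\sigma^-_s$ is nondecreasing, no added copy lies before $(i,s)$. Moreover, every $k$ that precedes $(i,s)$ has $C_k^-<\tau$, so $\hat C_k=C_k^-$. Thus $\Gamma_i(\hat C)\le\hat C_i$, and (i) gives $C\le\hat C$.

Every $k$ that precedes $(j,s_0)$ has $C_k^-\le\tau$, and therefore $C_k\le C_k^-$. Hence $\sigma_{s_0}(a_{js_0})\le\tau$, and the claim follows from~\eqref{eq:Gamma}.
\epf

\pf{Lemma~\ref{lem:Z}}
Apply Lemma~\ref{lem:comp}(ii), adding all copies of $j$. Since $r_j+\theta/\mu_s\le a_{js}\le r_j+b_s$ for every $s\in c_j$, we have $\theta/\mu_{s_0}\le\tau-r_j\le Z_j$. Hence $T_j\le\tau-r_j+x_j/\mu_{s_0}\le(1+x_j/\theta)Z_j$.
\epf

\pf{Lemma~\ref{lem:few}}
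The bound $d$ is immediate, and so is the case $|c_j|=1$. Let $|c_j|\ge2$. Say that $s$ \emph{wins} if it is the unique minimizer in $\Gamma_j(C)$. Fix $s\in c_j$ and all timers except $D_{js}$. Let the superscript $-$ denote the instance without the single copy $(j,s)$, and set
\[
u=a_{js},\qquad u_1=\inf\{v:\sigma_s^-(v)\ge C_j^-\},\qquad \Delta=\frac{x_j}{\delta\mu_s}.
\]
The number $u_1$ is finite and does not depend on $u$.

\emph{If $u>u_1$, the copy does not start.} In this case $\sigma_s^-(u)\ge C_j^-$. Evaluate the equations of the full instance at $C^-$. The new term in~\eqref{eq:Gamma} exceeds $C_j^-$. For $v>u$, the new term in~\eqref{eq:sigma} is $C_j^-+\delta(v-u)$, which is at most $\sigma_s^-(v)$ by~\eqref{eq:slope}. So $C^-$ is still a fixed point. By uniqueness $C=C^-$, and $\sigma_s(u)\ge C_j$.

\emph{If $u<u_1-\Delta$, then $s$ wins.} By Lemma~\ref{lem:comp}(ii) and~\eqref{eq:slope},
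\[
C_j\le\sigma_s^-(u)+x_j/\mu_s\le\sigma_s^-(u+\Delta)<C_j^- .
\]
Suppose that another copy attained the minimum in $\Gamma_j(C)$. Then $\Gamma_j^-(C)=C_j$, while $\Gamma^-_i(C)\le\Gamma_i(C)=C_i$ for $i\ne j$. Lemma~\ref{lem:comp}(i) would give $C^-\le C$, a contradiction.

The quantity $\Pp(D_{js}\le y)+1/d$ equals $e^{y\mu_s/\theta}/d$ on the support of $D_{js}$ and is constant on either side of it. Over an interval of length $\Delta$ it therefore grows by a factor at most $e^z$, where $z=x_j/(\delta\theta)$. The two claims give
\[
\Pp\big((j,s)\text{ starts}\big)+\frac1d\le e^z\Big(\Pp(s\text{ wins})+\frac1d\Big).
\]
Average over the other timers of job $j$ and sum over $s\in c_j$. At most one server wins, so $\E\,n_j\le e^z+(e^z-1)|c_j|/d\le2e^z-1$.
\epf

\pf{Lemma~\ref{lem:area}}
By~\eqref{eq:sigma},
\[
V_s(u)=\max_{i:\,a_{is}<u}\big[C_i-a_{is}-(1-\delta)(u-a_{is})\big]^+,
\]
where an empty maximum is zero. Between positions, $V_s^2/2$ decreases at rate $(1-\delta)V_s$. At $a_{js}$, the function $V_s$ jumps only if $(j,s)$ starts. The jump is $C_j-\sigma_s(a_{js})\le x_j/\mu_s$, and the new value is $C_j-a_{js}\le T_j$. So $V_s^2/2$ increases there by at most $x_jT_j/\mu_s$. Since $V_s$ vanishes at zero and for large $u$, the total decrease equals the total increase. Multiplying by $\mu_s$ and summing over $s$ gives the first claim.

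For the second, the jobs that precede a minimizing copy of $j$ all leave strictly before $j$. By induction in order of departure, $\max_jC_j\le\sum_j(a_{\max}+x_j/\mu_{\min})$. Finally, $V_s(u)\le[\max_jC_j-(1-\delta)u]^+$ and $\delta\le1/3$, so $\int_0^\infty V_s\le(\max_jC_j)^2$.
\epf

\subsection*{Lower bounds}

\pf{Lemma~\ref{lem:graph}}
Put $\zeta=\eta/6$, $b=\lceil1/\zeta\rceil$, $n=\lceil2Q/\zeta^2\rceil$ and $L=b^n$. Identify the levels, from left to right, with the leaves of a $b$-ary tree of depth $n$. Place $K/L$ servers at each leaf, where $K$ is a large multiple of $L$.

\emph{A random tuple.} Choose a uniform depth in $\{0,\dots,n-1\}$, a uniform node $v$ at that depth, and a uniform $a\in\{1,\dots,b-1\}$. Let $v'$ and $v''$ be the children of $v$ with numbers $a$ and $a+1$. Choose $s_1$ uniformly below $v'$, and $s_2,\dots,s_d$ uniformly below $v''$, independently. This tuple satisfies (a). Each coordinate equals a given server with probability at most $1/((1-\zeta)K)$. Two given coordinates take given values with probability at most $(L/K)^2$.

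Fix a colouring, and let $\nu_v$ be the distribution of colours below $v$. Along a uniform path from the root to a leaf, these vectors form a martingale with Euclidean norm at most one. Its expected squared increments thus sum to at most one. It follows that
\[
\E\|\nu_{v'}-\nu_v\|_2^2\le\frac b{(b-1)n}\le\frac2n,\qquad\text{and hence}\qquad\E\|\nu_{v'}-\nu_v\|_1\le\sqrt{2Q/n}\le\zeta .
\]
The same holds for $v''$. For $i\ge2$, the law of $(\chi(s_1),\chi(s_i))$ is $\E[\nu_{v'}\otimes\nu_{v''}]$. It is within total variation distance $\zeta$ of the symmetric law $\E[\nu_v\otimes\nu_v]$.

\emph{Sampling.} Draw $M=\lfloor(1-2\zeta)mK\rfloor\ge mK/2$ independent tuples. For a fixed colouring, index $i$ and set of colour pairs, Hoeffding's inequality shows that the empirical frequency deviates from its mean by more than $\zeta$ with probability at most $2e^{-\zeta^2mK}$. There are at most $Q^Kd\,2^{Q^2}$ such choices. If $\zeta^2m>\log Q$, then with probability tending to one as $K\to\infty$ no such deviation occurs.

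\emph{Deletion.} Delete every tuple that has, in some coordinate, a server occurring more than $m$ times in that coordinate. For a given tuple and coordinate, the number of other occurrences is binomial with mean at most $(1-\zeta)m$. By Chebyshev's inequality, the expected fraction deleted is at most $d/(\zeta^2m)$.

Also delete the tuples that have a repeated server or lie on a cycle of length at most $g$. The expected number of tuples with a repeated server is at most $d^2L^2m$. The expected number of cycles of length $k$ is at most $K^kM^k(d^2L^2/K^2)^k\le(d^2L^2m)^k$. Both bounds are independent of $K$.

If $m\ge4d/\zeta^3$ and $K$ is large, Markov's inequality shows that at most $\zeta M$ tuples are deleted with probability at least $1/2$. Fix an outcome in which this holds and no deviation occurs. Properties (a)--(c) then hold. Each law in (d) is within distance $3\zeta$ of a symmetric law, and hence within $6\zeta=\eta$ of its transpose.
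\epf

\pf{Lemma~\ref{lem:probe}}
Let $E$ be the event that no job of block $e$ is present at time $r$ or arrives in $[r,r+h]$. Then $\Pp(E^c)\le\E N_e(r)+\lambda_eh$.

Fix $s\in c$ and compare two runs with the same jobs and seeds. The first has a probe only at $s$, and the second has probes at all servers of $c$. Say that a server becomes \emph{affected} at the first time its local histories in the two runs differ. The servers of $c\setminus\{s\}$ become affected at time $r$. If $s$ is not affected by time $r+h$, its probe is served identically in both runs up to that time.

\emph{Influence follows departures.} Call the earlier of a job's two departure times its \emph{first departure}. Suppose that a server $v\notin c\setminus\{s\}$ becomes affected at time $t$. Up to time $t$, it has given the same service in both runs, so it completes the same copies at $t$. The difference must therefore be a job that is present in both runs just before $t$ and is cancelled at $v$ in exactly one of them. Thus $t$ is the first departure of that job, and another server $v'$ completes it at $t$ in only one run. The service given by $v'$ up to $t$ differs between the runs, so $v'$ became affected strictly before $t$.

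Suppose that $E$ holds and $s$ is affected by time $r+h$. Tracing back, we find servers $v_0\in c\setminus\{s\},v_1,\dots,v_k=s$, blocks $e_i\ne e$ that contain $v_{i-1}$ and $v_i$, and times $r<t_1<\dots<t_k\le r+h$, such that a job of block $e_i$ has its first departure at $t_i$. Together with $e$, this walk contains a cycle of length at most $k+1$. Hence $k\ge g$. Each block meets at most $2d^2m$ blocks, so there are at most $(2d^2m)^g$ possibilities for $(e_1,\dots,e_g)$.

\emph{Departures have bounded intensity.} Use the filtration generated by the seeds, the arrival times, types and labels of all jobs, and the past of both runs. For a job $j$, let $z_j(t)$ be the largest amount of work received by any of its copies in either run, stopped at its first departure. That departure occurs when $z_j$ reaches the size of $j$, and until then neither run depends on this size. Its compensator is therefore the cumulative hazard of $F$ evaluated at $z_j(t)$, which grows no faster than $z_j$.

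A block has at most $2d$ servers in each run, all of capacity at most one. The first departures of its jobs thus have intensity at most $4d$. By $g$ applications of the compensation formula, the expected number of strictly increasing sequences of first departures in $(r,r+h]$ from given blocks $e_1,\dots,e_g$ is at most $(4dh)^g/g!$. A union bound over the sequences of blocks and over $s\in c$ completes the proof.
\epf

\pf{Lemma~\ref{lem:race}}
The function $\Psi$ is $1$-Lipschitz in its second argument. For the first argument, the Lipschitz property of $A'$ and the definition of $t_A$ give
\[
|\Psi(A,A')-\Psi(\tilde A,A')|\le\int_1^W|t_A(p)-t_{\tilde A}(p)|\,dp\le\int_0^Y|A(y)-\tilde A(y)|\,dy .
\]
This proves continuity.

Let $p,q\in[1,W]$ with $t_A(p)<Y$. If $A'(t_A(p))<q$, then $t_{A'}(q)\ge t_A(p)$, and hence $A(t_{A'}(q))\ge p$. So at least one of the two indicators below equals one for such $(p,q)$. With integrals over $[1,W]^2$,
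\begin{align*}
\Psi(A,A')+\Psi(A',A)&\ge\iint\Big(\frac{1\{A'(t_A(p))\ge q\}}{p^2}+\frac{1\{A(t_{A'}(q))\ge p\}}{q^2}\Big)\,dp\,dq\\
&\ge\iint\frac{1\{t_A(p)<Y\}}{\max(p,q)^2}\,dp\,dq .
\end{align*}
Without the indicator, the last integral equals $2\log W-2+2/W$. Moreover, $\int_1^W\max(p,q)^{-2}\,dq\le2/p\le2W/p^2$ and $1\{t_A(p)=Y\}\le t_A(p)/Y$. The indicator therefore removes at most $(2W/Y)\Phi(A)$.
\epf

\end{document}
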